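# Small Parameters for the Fraction Function Penalty: $\Sigma_2^p$-Completeness and a Sharp Restricted Isometry Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask whether one can find a small parameter $a$ for which global minimization of the fraction function penalty recovers a $k$-sparse signal from noiseless measurements. Known results imply that every $a$ succeeds if the restricted isometry constant satisfies $\delta_{2k}<1/\sqrt2$. We consider matrices with $\delta_{2k}\le\delta$, for any fixed $\delta\in(1/\sqrt2,1)$ and any sufficiently large fixed $k$. First, we construct such systems whose successful parameters are governed by a prescribed discrete optimization problem. Second, we prove that, for rational data, deciding whether some $a\le2$ succeeds is $\Sigma_2^p$-complete, even when the signal is given. Unless the polynomial hierarchy collapses, no polynomial-time tuning rule comes within an exponential factor of the least successful parameter, even with free access to a global solver. Finally, for $n$ unknowns and fixed nullity $d\ge2$, we show that the successful parameters form $\Theta(n^{d-1})$ intervals in the worst case.**

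## I. Introduction

Compressed sensing seeks the sparsest solution of an underdetermined linear system, that is, a solution of

$$(P_0)\qquad \min_{x\in\mathbb R^n}\|x\|_0\quad\text{s.t. } Ax=b$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $b\ne0$. Li, Zhang, Cui, and Peng [11] studied the relaxation

$$(FP_a)\qquad \min_{x\in\mathbb R^n}P_a(x)=\sum_{i=1}^n p_a(x_i)\quad\text{s.t. } Ax=b,\qquad p_a(t)=\frac{a|t|}{1+a|t|}.$$

Up to a constant factor and the substitution $a\to1/a$, the fraction function $p_a$ is the transformed $\ell_1$ penalty [17].

Two equivalence results are proved in [11]. By [11, Theorem 1], some parameter makes $(FP_a)$ solve $(P_0)$. By [11, Theorem 2], all sufficiently large parameters do so (see [13] for the $\ell_p$ analog). The authors observe that the first constant may be much smaller than the second, and they appeal to it when taking $a=2$ in their experiments. One would therefore like an effective version of their first theorem: a test or a tuning rule that finds a small successful parameter whenever there is one.

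Let $b=Ax^0$, and define the *equivalence set*

$$E=\{a>0:\ x^0\text{ is the unique optimal solution to }(FP_a)\}.$$

When $x^0$ is the unique sparsest solution, the best constants in the two theorems are

$$\hat a=\inf E,\qquad a^*=\inf\{\alpha>0:(\alpha,\infty)\subseteq E\}.$$

We consider three decision problems, whose input is a rational pair $(A,x^0)$:

- **SOME:** does $E$ meet $(0,2]$?
- **ONE:** does $E$ contain $2$?
- **ALL:** does $E$ contain $[2,\infty)$?

The value $2$ is only a normalization, since multiplying $x^0$ by $\theta>0$ divides $E$ by $\theta$.

By results of Cai and Zhang [2] and Gribonval and Nielsen [9], $E=(0,\infty)$ if $\|x^0\|_0\le k$ and $\delta_{2k}(A)<1/\sqrt2$. Davies and Gribonval [5] showed that $\ell_1$ recovery can fail just above this bound. Wang, Xu, and Tang [16] gave a signal that is recovered by $\ell_1$ but not by $\ell_{1/2}$, so a more concave penalty is not always better. For unrestricted matrices, minimizing a fixed concave penalty is NP-hard [4], [8].

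More is known about tuning convex models. The regularization paths of support vector machines and of the Lasso can be exponentially long [7], [12]. Sharma [15] proved that tuning the Lasso parameter to zero validation loss is NP-complete. Hardness for $\Sigma_2^p$, the class of problems of the form "there exists $\ldots$ such that for all $\ldots$", is known for bilevel knapsack and polynomial bilevel programs [1], [3].

Although these results suggest that tuning $a$ may be hard, they do not decide it. In $(FP_a)$, the objective is fixed, the parameter only rescales the signal, and the matrix is usually assumed to be a restricted isometry. We prove the following for every $\delta\in(1/\sqrt2,1)$, every sufficiently large fixed $k$, and pairs with $\|x^0\|_0=k$ and $\delta_{2k}(A)\le\delta$.

1) SOME is $\Sigma_2^p$-complete. For every fixed $c$, it remains hard under the promise that either some $a\in[1,2]$ succeeds or every $a\le2^{n^c}$ fails (Theorem 2).

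2) ONE is coNP-complete, so solving $(FP_2)$ is NP-hard (Theorem 3). For fixed $k$, $(P_0)$ itself is solvable in polynomial time.

3) For fixed $d=n-m\ge2$, the largest number of intervals in $E$ has order $n^{d-1}$. Dropping the isometry condition, while keeping $x^0$ the unique sparsest solution, does not increase this order (Theorem 4).

The constant $1/\sqrt2$ cannot be lowered in any of these statements. In contrast to SOME, the problem ALL belongs to coNP for all matrices. Thus the two theorems of [11] lead to problems on different levels of the polynomial hierarchy.

Our construction starts from the two-level extremal null vector of [5] and [2]. The reduction uses a problem of Eggermont and Woeginger [6], as in [1] and [3]. It also places many candidates on a parabola, a device known from projections of 0/1-polytopes [10]. The main step is to realize such a parametric problem with the fraction function, at an arbitrarily small cost in the isometry constant.

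The rest of the paper is arranged as follows. Section II collects basic facts about $E$, and Section III gives the construction. Section IV treats the three decision problems, and Section V counts the intervals of $E$. Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries and the Properties of the Equivalence Set

The constant $\delta_{2k}(A)$ is the least $\delta$ such that

$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{whenever }\|x\|_0\le2k.$$

For $\delta<1$, let $\mathcal C(k,\delta)$ be the class of pairs $(A,x^0)$ with $\|x^0\|_0=k$ and $\delta_{2k}(A)\le\delta$. In this class, $x^0$ is the unique solution to $(P_0)$. We take $\delta$ rational, which loses nothing because the class grows with $\delta$. For fixed $k$, membership of a rational pair can then be tested in polynomial time by inspecting all sets of $2k$ columns.

A solution of $Ax=b$ is *basic* if the columns on its support are linearly independent. Let $\mathcal B$ be the finite set of basic solutions other than $x^0$. For $y\in\mathcal B$, put

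$$f_y(a)=\frac{P_a(y)-P_a(x^0)}{a}=\sum_{y_i\ne0}\frac1{a+1/|y_i|}-\sum_{x^0_i\ne0}\frac1{a+1/|x^0_i|}.\tag{1}$$

The first lemma is [11, Lemma 3], together with existence of an optimal solution.

*Lemma 1:* The problem $(FP_a)$ has an optimal solution, and every optimal solution is basic. Hence

$$E=\{a>0:\ f_y(a)>0\text{ for all }y\in\mathcal B\}.\tag{2}$$

*Proof:* See the Appendix.

*Lemma 2 ([2], [9]):* If $\|x^0\|_0\le k$ and $\delta_{2k}(A)<1/\sqrt2$, then $E=(0,\infty)$.

*Proof:* See the Appendix.

*Lemma 3:* For arbitrary rational input, SOME belongs to $\Sigma_2^p$, and ONE and ALL belong to coNP.

*Proof:* See the Appendix.

We will use the identity

$$p_a(y)=a|y|-a^2\psi_a(|y|),\qquad \psi_a(y)=\frac{y^2}{1+ay}.\tag{3}$$

Since $\psi_a'(y)=\big(1-(1+ay)^{-2}\big)/a$, we have for $y\ge0$

$$\begin{gathered}|\psi_a(y)-y^2|\le ay^3,\qquad 0\le\psi_a'(y)\le2y,\qquad 0<\psi_a''(y)\le2,\\ |\psi_a'(y)-2y+3ay^2-4a^2y^3|\le5a^3y^4.\end{gathered}\tag{4}$$

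## III. Linear Systems With a Prescribed Equivalence Set

Fix $\delta\in(1/\sqrt2,1)$. For $k\ge6$, let

$$k_0=k-4,\qquad k_1=\lceil(1+\sqrt2)k_0\rceil,\qquad \eta=\frac{k_0-1}{k_1},\qquad \gamma_k=\frac{k_0+(2k-k_0)\eta^2}{k_0+k_1\eta^2}.$$

As $k\to\infty$, we have $\eta\to\sqrt2-1$ and $\gamma_k\to2\sqrt2-2$. This limit is the value of $2\delta/(1+\delta)$ at $\delta=1/\sqrt2$. Hence there is $k(\delta)\ge6$ such that

$$\frac12\le\gamma_k<\frac{2\delta}{1+\delta}\quad\text{for all }k\ge k(\delta).\tag{5}$$

From now on, $k\ge k(\delta)$ is fixed.

The *data* of the construction are:

- positive integers $r$, $s$, and $\Gamma$;
- nonnegative integers $q_1,\dots,q_r$ with $Q=\max_jq_j\ge1$;
- a function $W(a,z)=W_0(z)+aW_1(z)+a^2W_2(z)$, where the $W_l$ are affine functions on $\mathbb R^r$ with rational coefficients.

Let $Z=\{-1,-1+2/s,\dots,1\}$ and $g_j=r(9Q^2+q_j^2)$. Define

$$\ell(z)=\sum_{j=1}^rq_jz_j,\qquad G(z)=\sum_{j=1}^rg_j\Big(z_j^2+1-\frac2s\Big)$$

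and

$$F(a)=\min_{z\in Z^r}\Big\{\ell(z)^2+\Big(\frac1a-1\Big)G(z)+W(a,z)\Big\}.\tag{6}$$

If $s=1$, then $G$ vanishes on $Z^r$. We will build a system for which the sign of $F(a)$, up to a small tolerance, decides whether $a\in E$. Its solution set is parametrized by $(t,z)\in\mathbb R\times\mathbb R^r$ and has three groups of entries.

*First group.* Put

$$\nu=\frac1{16kr},\qquad\omega=\frac{8k\nu^2}{9rQ^2},\qquad\lambda_j(z)=z_j,\qquad\lambda_{r+j}(z)=\frac{q_jz_j-\ell(z)/r}{3Q}\quad(1\le j\le r).$$

The vector $u(t,z)$ consists of

- $k_0$ copies of $1-t$;
- $k_1$ copies of $\eta t$;
- $4k$ copies of each of the $4r$ functions $\nu(t\pm\lambda_j(z))$, $1\le j\le2r$.

Its entries always sum to $k_0$. Since $|\lambda_{r+j}(z)|\le\frac23\|z\|_\infty$, they are nonnegative on the pyramid

$$\Pi=\{(t,z):\ \|z\|_\infty\le t\le1\}.$$

Using $\sum_j(q_jz_j-\ell/r)^2=\sum_jq_j^2z_j^2-\ell^2/r$, we find

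$$\|u(0,0)\|_2^2-\|u(1,z)\|_2^2=\omega\big(\ell(z)^2-G(z)+C\big)\tag{7}$$

where $C=(k_0-k_1\eta^2-\nu)/\omega+(1-2/s)\sum_jg_j$.

*Second group.* The vector $v(t,z)$ has the $r(s-1)$ entries

$$\frac{2\omega g_j}{s}(z_j-\zeta t),\qquad 1\le j\le r,\quad\zeta\in Z\setminus\{-1,1\}.$$

On $Z$, the functions $\frac2s\sum_{\zeta\in Z\setminus\{\pm1\}}|y-\zeta|$ and $y^2+1-2/s$ have the same second differences and agree at $y=\pm1$. They therefore coincide, and

$$\|v(1,z)\|_1=\omega G(z)\quad\text{for }z\in Z^r.\tag{8}$$

*Third group.* Let $0<\varepsilon<1$. Define affine functions $w_i(1,z)$, $1\le i\le4$, by the Vandermonde system

$$\sum_iw_i=0,\quad\sum_ii\,w_i=-\frac{\varepsilon^2\omega(W_0-C)}2,\quad\sum_ii^2w_i=\frac{\varepsilon\omega W_1}3,\quad\sum_ii^3w_i=-\frac{\omega W_2}4.\tag{9}$$

Multiplying their constant terms by $t$ gives linear forms $w_i(t,z)$.

Since $k_1\le3k$, the three groups have at most $r(20k+s-1)$ entries in total. For any $n\ge r(20k+s-1)$, we pad with zeros and set

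$$x(t,z)=\Big(\varepsilon^4u(t,z),\ \ \varepsilon^8v(t,z),\ \ \big(i\varepsilon+\varepsilon^5w_i(t,z)\big)_{i=1}^4,\ \ 0,\dots,0\Big)\in\mathbb R^n.\tag{10}$$

This affine map is injective, and $x^0=x(0,0)$ has exactly $k$ nonzero entries.

Let $M$ be the least integer that bounds $k,r,s,Q,\Gamma$ and the absolute values of the coefficients of $W$. In Lemmas 4–6 and their proofs, $O(X)$ denotes a quantity of absolute value at most $M^{c_1}X$, where $c_1$ is an absolute constant. In particular, $1/\nu$, $1/\omega$, $C$, the lengths of $u$ and $v$, and the coefficients of $u,v,w$ are all $O(1)$. The three lemmas hold with $\varepsilon=M^{-c_0}$, for a sufficiently large integer $c_0$ that depends only on $k$ and $\delta$.

*Lemma 4:* There is a rational matrix $A$ with $n-r-1$ linearly independent rows and $\delta_{2k}(A)\le\delta$ such that the solutions of $Ax=Ax^0$ are exactly the vectors (10). It is computable in time polynomial in $n$ and the bit length of the data.

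*Proof:* See the Appendix.

*Lemma 5:* For $0<a\le\Gamma$, every optimal solution to $(FP_a)$ is either $x^0$ or $x(1,z)$ with $z\in Z^r$.

*Proof:* See the Appendix.

*Lemma 6:* For $0<a\le\Gamma$ and $z\in Z^r$,

$$\frac{P_a(x(1,z))-P_a(x^0)}{a^2\varepsilon^8\omega}=\ell(z)^2+\Big(\frac1a-1\Big)G(z)+W(a,z)+O(\varepsilon).\tag{11}$$

*Proof:* See the Appendix.

*Theorem 1:* Fix $\delta\in(1/\sqrt2,1)$ and $k\ge k(\delta)$. Given data as above and $n\ge r(20k+s-1)$, one can compute a rational pair $(A,x^0)\in\mathcal C(k,\delta)$ with $n$ columns and nullity $r+1$ such that the following hold for every $a\in(0,\Gamma]$.

1) If $F(a)\ge1/4$, then $a\in E$.

2) If $F(a)\le-1/4$, then $x^0$ is not an optimal solution to $(FP_a)$.

The running time is polynomial in $n$ and the bit length of the data.

*Proof:* Take $A$ from Lemma 4, with $c_0$ so large that the error in (11) is less than $1/4$ in absolute value. In case 1), every $x(1,z)$ with $z\in Z^r$ has a larger penalty than $x^0$, so Lemmas 1 and 5 give $a\in E$. In case 2), one of these solutions has a smaller penalty than $x^0$. ∎

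## IV. Complexity of Choosing the Parameter in $(FP_a)$

We reduce from the following problem, which is $\Sigma_2^p$-complete [6] (see also [3]).

*Subset Sum Interval:* Given positive integers $q_1,\dots,q_{r-1}$ and $L<U$, all in binary, is there an integer in $[L,U]$ that is not a subset sum of the $q_j$?

*Theorem 2:* Fix $\delta\in(1/\sqrt2,1)$ and $k\ge k(\delta)$. Then SOME is $\Sigma_2^p$-complete on $\mathcal C(k,\delta)$. Moreover, for every fixed positive integer $c$, it is $\Sigma_2^p$-hard to distinguish the following two cases in this class.

1) The set $E$ meets $[1,2]$.

2) The vector $x^0$ is not optimal for any $a\in(0,2^{n^c}]$.

*Proof:* Membership follows from Lemma 3. Given an instance of Subset Sum Interval, let $\mathcal S$ be its set of subset sums. Take

$$q_r=0,\qquad s=1,\qquad n=20kr,\qquad\Gamma=2^{n^c}.$$

Write $\bar q=\sum_jq_j$ and $\vartheta=L+(U-L)(a-1)$, and define

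$$W(a,z)=2(\bar q-2\vartheta)\ell(z)+(\bar q-2\vartheta)^2-2+2(1+z_r)(\vartheta-L)(U-\vartheta).$$

This function is affine in $z$ and quadratic in $a$, so Theorem 1 applies.

As $z$ ranges over $\{-1,1\}^r$, the number $(\ell(z)+\bar q)/2$ ranges over $\mathcal S$, and it does not depend on $z_r$. Since $G(z)=0$ for these $z$, (6) becomes

$$F(a)=4\operatorname{dist}(\vartheta,\mathcal S)^2-2+\min\{0,\ 4(\vartheta-L)(U-\vartheta)\}.\tag{12}$$

Suppose that some integer in $[L,U]$ is not in $\mathcal S$. It equals $\vartheta$ for some $a\in[1,2]$. Then $F(a)\ge2$, so $a\in E$.

Suppose instead that every integer in $[L,U]$ is in $\mathcal S$. If $\vartheta\in[L,U]$, the distance in (12) is at most $1/2$, and $F(a)\le-1$. If $\vartheta\notin[L,U]$, then $L,U\in\mathcal S$ gives

$$\operatorname{dist}(\vartheta,\mathcal S)^2\le|\vartheta-L|\,|\vartheta-U|=-(\vartheta-L)(U-\vartheta)$$

and $F(a)\le-2$. Thus $x^0$ is not optimal for any $a\in(0,\Gamma]$. ∎

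The hardness does not depend on how ties are treated: in case 1) the signal is the only optimal solution, and in case 2) it is not optimal at all.

*Theorem 3:* For fixed $\delta\in(1/\sqrt2,1)$ and $k\ge k(\delta)$, ONE is coNP-complete on $\mathcal C(k,\delta)$. Without the isometry restriction, ALL is coNP-complete, even when $x^0$ is the unique sparsest solution.

*Proof:* By Lemma 3, only hardness remains. Let $(q_1,\dots,q_r;L)$, with $r\ge2$, be an instance of the NP-complete Subset Sum problem. Define $\bar q$ and $\mathcal S$ as before.

For ONE, apply Theorem 1 with $s=1$, $n=20kr$, $\Gamma=2$, and

$$W=2(\bar q-2L)\ell(z)+(\bar q-2L)^2-2.$$

Then $F(2)=4\operatorname{dist}(L,\mathcal S)^2-2$, so $2\in E$ if and only if $L\notin\mathcal S$.

For ALL, we adapt the reduction of [8]. Let $\beta=1/(4r-2)$, so that $p_2(\beta)=1/(2r)$. Consider the system

$$y_j+y_j'=\beta(1-2y_0)\quad(1\le j\le r),\qquad\sum_{j=1}^rq_jy_j=\beta L(1-2y_0).$$

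Let $x^0$ be the solution whose only nonzero entry is $y_0=1/2$. Then $P_2(x^0)=1/2$. Every other basic solution has $y_0=0$ and at least $r$ nonzero entries, so $x^0$ is the unique sparsest solution.

By subadditivity, a solution with $y_0=0$ has penalty at least $rp_2(\beta)=1/2$. Equality holds exactly when each pair $(y_j,y_j')$ is $(\beta,0)$ or $(0,\beta)$. Such a solution exists exactly when $L\in\mathcal S$. Hence $2\in E$ if and only if $L\notin\mathcal S$.

Finally, $a\,\partial_ap_a=p_a-p_a^2$. Since $x^0$ has one nonzero entry, at any zero of $f_x$ with $x\in\mathcal B$ we get

$$a^2f_x'(a)=\Big(\sum_ip_a(x_i)\Big)^2-\sum_ip_a(x_i)^2>0.$$

So $f_x$ stays positive once it is positive, and $2\in E$ is equivalent to $[2,\infty)\subseteq E$. ∎

*Corollary 1:* Fix $\delta\in(1/\sqrt2,1)$, $k\ge k(\delta)$, and a positive integer $c$. Suppose that a deterministic polynomial-time algorithm, with an oracle that solves rational instances of $(FP_a)$ globally, returns for every rational pair in $\mathcal C(k,\delta)$ a parameter

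$$a\in E\quad\text{with}\quad a\le2^{n^c}\max\{\hat a,1\}.$$

Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses.

*Proof:* Basic solutions and their penalties have polynomial bit length. By Lemma 1, an NP oracle can therefore simulate the solver, using binary search on the value and then on the support.

Apply Theorem 2 with $c+1$ in place of $c$. The returned parameter is at most $2^{n^c+1}\le2^{n^{c+1}}$ in case 1), and it exceeds $2^{n^{c+1}}$ in case 2). Thus a $\Sigma_2^p$-hard problem is solved in $\mathrm P^{\mathrm{NP}}$. ∎

## V. Number of Intervals in the Equivalence Set

Let $N_{k,\delta}(n,d)$ be the largest number of connected components of $E$ over the pairs in $\mathcal C(k,\delta)$ with $n$ columns and nullity $d$.

*Theorem 4:* For any matrix of nullity $d$, if $x^0$ is the unique sparsest solution and $\|x^0\|_0=k$, then $E$ has at most $1+k^2\binom{n-1}{d-1}$ components. If $\delta\in(1/\sqrt2,1)$, $k\ge k(\delta)$, $d\ge2$, and $n\ge40k(d-1)$, then

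$$\Big(\frac n{2(d-1)}\Big)^{d-1}\le N_{k,\delta}(n,d)-1\le k^2\Big(\frac{en}{d-1}\Big)^{d-1}.\tag{13}$$

*Proof:* We begin with the upper bound. The support of any $y\in\mathcal B$ extends to a column basis of $A$, and this basis determines $y$. The basis cannot contain the support of $x^0$, since then $y=x^0$. Its complement is thus a set of $d$ indices meeting that support, which gives

$$|\mathcal B|\le k\binom{n-1}{d-1}.$$

Fix $y\in\mathcal B$. As $a\to\infty$, we have $af_y(a)\to\|y\|_0-k>0$. After equal terms in (1) are combined, $f_y$ has some number $\rho$ of simple poles, all negative, and a numerator of degree $\rho-1$.

At most $k$ of the residues are negative. Hence at least $\rho-1-2k$ of the gaps between consecutive poles have positive residues at both ends, and each such gap contains a zero. It follows that $f_y$ has at most $2k$ positive zeros, counted with multiplicity.

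The set $\{a>0:f_y(a)\le0\}$ therefore consists of at most $k$ compact intervals or points, and possibly one interval $(0,\alpha]$. By (2), each gap between consecutive components of $E$ contains one of these compact sets for some $y$. So $E$ has at most $1+k|\mathcal B|$ components. This proves the first assertion and the right side of (13).

For the left side, take

$$r=d-1,\qquad s=\Big\lceil\frac n{2r}\Big\rceil-1,\qquad q_j=s(s+1)^{j-1},\qquad\Gamma=2.$$

Then $r(20k+s-1)\le n$. Put $J=(s+1)^r$. By expansion in base $s+1$, the values of $\ell$ on $Z^r$ are exactly

$$1-J,\ 3-J,\ \dots,\ J-1.$$

Let $D=16J\sum_jg_j$ and $\vartheta=D(a-1)-J$, and set

$$W(a,z)=-2\vartheta\,\ell(z)+\vartheta^2-\tfrac12.$$

Thus $\ell^2+W=(\ell-\vartheta)^2-1/2$.

Consider $a_i=1+i/D\in[1,2]$ for $0\le i\le2J$. At $a_i$, we have $\vartheta=i-J$. Since $0\le G\le2\sum_jg_j$ on $Z^r$,

$$\Big|\Big(\frac1{a_i}-1\Big)G(z)\Big|\le\frac14.$$

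For odd $i$, $\vartheta$ is a value of $\ell$, so $F(a_i)\le-1/4$. For even $i$, it is at distance $1$ from the set of values, so $F(a_i)\ge1/4$. By Theorem 1, the points $a_0,a_2,\dots,a_{2J}$ lie in distinct components of $E$. Since $J\ge(n/2r)^r$, the left side of (13) follows. ∎

For fixed $d$, (13) gives $N_{k,\delta}(n,d)=\Theta(n^{d-1})$. For $d-1=\lfloor n/(40k)\rfloor$, the number of intervals is exponential in $n$. By Lemma 2, there is only one interval when $\delta<1/\sqrt2$.

## VI. Conclusion

A successful parameter for the fraction function always exists [11], and we have examined how far this statement can be made effective. If $\delta_{2k}<1/\sqrt2$, there is nothing to tune. Under any fixed bound in $(1/\sqrt2,1)$, and for large fixed $k$, the existence of a small successful parameter is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, even an exact solver for $(FP_a)$ does not yield an efficient rule for finding one.

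These are worst-case results about global minimizers, and they do not describe the output of the thresholding algorithm of [11]. The hard instances use nearly square matrices and signals of large dynamic range. Their entries have polynomially many bits, but the competing penalty values can be exponentially close, so we do not claim hardness in the strong sense. It remains to determine the corresponding isometry threshold for signals of bounded dynamic range.

## Appendix

### Proofs of the Lemmas

*Proof of Lemma 1:* Let $x$ be a solution that is not basic. Choose $0\ne h\in\ker A$ supported within the support of $x$. Let $I$ be the maximal closed interval around $0$ on which no entry of $x+\theta h$ changes sign. It contains $0$ in its interior and has at least one finite endpoint.

On $I$, the function $\theta\mapsto P_a(x+\theta h)$ is nonnegative and strictly concave. If $I$ is a half-line, the function must therefore increase strictly toward the infinite end. In either case, some finite endpoint of $I$ gives a solution with a smaller penalty and a smaller support.

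Repeating this step, we reach a basic solution that is strictly better than $x$. There are finitely many basic solutions, so the assertions follow. ∎

*Proof of Lemma 2:* Cai and Zhang [2] proved that if $\delta_{2k}<1/\sqrt2$, then $\ell_1$ minimization recovers every $k$-sparse vector. Equivalently, $\|h_T\|_1<\|h_{T^c}\|_1$ whenever $0\ne h\in\ker A$ and $|T|\le k$.

Following [9], let $T$ index the $k$ largest entries of $h$ in absolute value, and let $\theta>0$ be the smallest of these absolute values. Since $p_a(y)/y$ decreases for $y>0$,

$$P_a(h_T)\le\frac{p_a(\theta)}\theta\|h_T\|_1<\frac{p_a(\theta)}\theta\|h_{T^c}\|_1\le P_a(h_{T^c}).$$

With $S$ the support of $x^0$, subadditivity gives

$$P_a(x^0+h)-P_a(x^0)\ge P_a(h_{S^c})-P_a(h_S)\ge P_a(h_{T^c})-P_a(h_T)>0.\qquad∎$$

*Proof of Lemma 3:* By Cramer's rule, every $y\in\mathcal B$ has polynomial bit length. Clearing denominators in (1) gives an integer polynomial $R_y$ with the same sign as $f_y$ on $(0,\infty)$. Its degree and coefficient lengths are polynomially bounded.

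By (2), a negative answer to ONE or ALL is certified by a single $y\in\mathcal B$. For ONE, we check that $R_y(2)\le0$. For ALL, we check that $R_y(2)\le0$ or that $R_y$ has a root larger than $2$. Sturm's theorem does the latter in polynomial time.

Now suppose that $E$ meets $(0,2]$. Then no $R_y$ is the zero polynomial. By (2), $E\cap(0,2)$ contains a nonempty open interval whose endpoints are $0$, $2$, or roots of polynomials $R_y$. Both endpoints are thus roots of the product of $a(a-2)$ and at most two of the $R_y$.

Distinct real roots of a nonzero integer polynomial are at least $2^{-B}$ apart, where $B$ is polynomial in its degree and coefficient length [14]. Hence the interval contains a rational number of polynomial length. SOME therefore asks whether there exists such a rational $a\in(0,2]$ for which all $y\in\mathcal B$ satisfy $R_y(a)>0$. This is a $\Sigma_2^p$ statement. ∎

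*Proof of Lemma 4:* Let $K$ be the space of all vectors

$$h=\varepsilon^{-4}\big(x(t,z)-x^0\big).$$

It has dimension $r+1$. Split $h$ into its first $k_0+k_1$ entries $h'$, the remaining entries $h''$ of the first group, and the rest $h'''$. Let $T$ be a set of at most $2k$ indices.

- The vector $h'$ has $k_0$ entries $-t$ and $k_1$ entries $\eta t$, with $\eta<1$. Its entries in $T$ contribute at most $\gamma_k\|h'\|_2^2$ to $\|h_T\|_2^2$.
- Every entry of $h''$ is repeated at least $4k$ times. Its entries in $T$ contribute at most $\frac12\|h''\|_2^2$.
- We have $\|h\|_2\ge\max\{|t|,\nu\|z\|_\infty\}$, and $v$ and $w$ are linear. Hence $\|h'''\|_2=O(\varepsilon)\|h\|_2$.

By (5), we can fix a rational $\gamma$, depending only on $k$ and $\delta$, with $\gamma_k<\gamma<2\delta/(1+\delta)$. For large $c_0$, the three estimates give

$$\|h_T\|_2^2\le\gamma\|h\|_2^2\qquad(h\in K,\ |T|\le2k).\tag{14}$$

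Gaussian elimination and Gram–Schmidt orthogonalization without normalization produce a rational orthogonal basis of $K^\perp$ in polynomial time. The choice of $\gamma$ gives $(1-\delta)/(1-\gamma)<1+\delta$. Multiply each basis vector by a rational number so that its squared norm lies between these two fixed constants, and use the results as the rows of $A$. Then $\ker A=K$.

Let $x$ be supported on a set $T$ with $|T|\le2k$, and let $h$ be its orthogonal projection onto $K$. By (14),

$$\|h\|_2^2=\langle x,h_T\rangle\le\sqrt\gamma\,\|x\|_2\|h\|_2.$$

Thus $(1-\gamma)\|x\|_2^2\le\|x-h\|_2^2\le\|x\|_2^2$. Since the rows of $A$ are orthogonal,

$$\frac{1-\delta}{1-\gamma}\|x-h\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x-h\|_2^2.$$

Therefore $\delta_{2k}(A)\le\delta$. ∎

*Proof of Lemma 5:* Let $x=x(t,z)$ be optimal. For large $c_0$,

$$p_a(\|x\|_\infty)\le P_a(x)\le P_a(x^0)\le a\|x^0\|_1\le\tfrac12.$$

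Consequently, $\|x\|_\infty\le2\|x^0\|_1=O(\varepsilon)$.

We first show that $(t,z)\in\Pi$. Let $t'$ be the point of $[0,1]$ nearest to $t$, and let $z_j'$ be the point of $[-t',t']$ nearest to $z_j$. Put

$$x'=x(t',z'),\qquad\Delta=\max\{|t-t'|,\ \|z-z'\|_\infty\}.$$

Then $(t',z')\in\Pi$ and $\|x'\|_\infty=O(\varepsilon)$. Suppose that $\Delta>0$. There are three cases.

- If $t\ge1+\Delta/2$, then $1-t\le-\Delta/2$.
- If $t\le-\Delta/2$, then $t-|z_1|\le-\Delta/2$.
- Otherwise $|t-t'|<\Delta/2$, so $|z_j|=t'+\Delta$ for some $j$. Then $t-|z_j|\le-\Delta/2$.

In each case, some entry of $u(t,z)$ is at most $-\nu\Delta/2$. The entries sum to $k_0$, so

$$\|u(t,z)\|_1\ge k_0+\nu\Delta=\|u(t',z')\|_1+\nu\Delta.\tag{15}$$

We now compare $P_a(x)/a$ with $P_a(x')/a$. In the first group, corresponding entries have size $O(\varepsilon)$ and differ by $O(\varepsilon^4\Delta)$. By (4), the terms $a\psi_a$ arising from (3) therefore differ by $O(\varepsilon^5\Delta)$ in total. In the other groups, corresponding entries differ by $O(\varepsilon^5\Delta)$, and $p_a/a$ is $1$-Lipschitz. Together with (15), this gives

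$$\frac{P_a(x)-P_a(x')}a\ge\varepsilon^4\Delta\big(\nu-O(\varepsilon)\big)>0$$

for large $c_0$, contradicting optimality. Hence $(t,z)\in\Pi$. In particular, the four entries of the third group are positive.

If $t=0$, then $x=x^0$. If $0<t<1$, every entry that vanishes at $(t,z)$ is a linear form in $(t,z)$. The vectors $x(\theta t,\theta z)$ with $\theta$ near $1$ are then distinct solutions with the same support. So $x$ is not basic, contrary to Lemma 1.

Finally, let $t=1$. The entries $\nu(1\pm\lambda_{r+j}(z))$ are positive. If $z_j\notin Z$ for some $j$, then no vanishing entry depends on $z_j$. A small change of $z_j$ again gives another solution with the same support. Hence $z\in Z^r$. ∎

*Proof of Lemma 6:* Let $y=x(1,z)$. In both $y$ and $x^0$, the entries of the first and third groups are nonnegative. Their sums agree, because the entries of $u$ sum to $k_0$ and $\sum_iw_i=0$. By (8), we have exactly

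$$\|y\|_1-\|x^0\|_1=\varepsilon^8\omega G(z).\tag{16}$$

Write $\Psi_a(x)=\sum_i\psi_a(|x_i|)$. We compute $\Psi_a(x^0)-\Psi_a(y)$ group by group. By (4) and (7), the first group contributes

$$\varepsilon^8\omega\big(\ell(z)^2-G(z)+C\big)+O(\varepsilon^{12}).$$

The second group contributes $O(\varepsilon^{16})$. By (4) and (9), the third group contributes

$$\begin{aligned}-\varepsilon^5\sum_iw_i\psi_a'(i\varepsilon)+O(\varepsilon^{10})&=-2\varepsilon^6\sum_ii\,w_i+3a\varepsilon^7\sum_ii^2w_i-4a^2\varepsilon^8\sum_ii^3w_i+O(\varepsilon^9)\\&=\varepsilon^8\omega\big(W(a,z)-C\big)+O(\varepsilon^9).\end{aligned}$$

These errors are uniform for $0<a\le\Gamma$. By (3),

$$\frac{P_a(y)-P_a(x^0)}{a^2}=\frac{\|y\|_1-\|x^0\|_1}a+\Psi_a(x^0)-\Psi_a(y).$$

Substituting (16) and the three contributions, and dividing by $\varepsilon^8\omega$, gives (11). ∎
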